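# Monitoring a Dynamic System Whose Parts Can Be Monitored

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that the parts of a large dynamic system evolve separately, except for occasional strong interactions. Boyen and Koller (1999) analyzed the projection error of factored monitoring for such systems, assuming that the parts mix and that every strong interaction is detected. We remove both assumptions and approximate the true belief state to arbitrary accuracy. We require only that each part, monitored in isolation, forgets its starting state within $\tau$ steps. Suppose each part has at most $\Delta$ possible interactions, each with probability at most $c/(\tau\Delta^2)$ per step. Then the joint belief state can be sampled in polynomial time, on average over the observations, whatever the sensors and whatever the interactions do. At probability $4/(\tau\Delta^2)$ the problem is as hard as learning parity with noise, so the threshold is correct up to a constant. Below $c'/(\tau\Delta^3)$, or at the original rate if the parts mix, the cost of a query is independent of the size and age of the system, and the initial state need not be known.

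## Introduction

Imagine an agent that tracks the vehicles on a road network from noisy sensors. Any one vehicle is easy to track. Now and then, however, one vehicle forces another to swerve, and no sensor announces that this happened or who was involved. The *belief state*, the distribution of the current state given all readings, then couples all the vehicles. Simon (1962) held that such nearly decomposable systems can be understood through their parts. We ask whether this is true computationally: if we can monitor each part, can we monitor the whole?

Boyen and Koller (1998) introduced monitoring with a factored belief state. They later asked which architectures justify it, and defined *weak* and *sparse* interaction (Boyen & Koller 1999). Their analysis bounds the error of a single projection, which, as they note, is not the quantity that controls the long-run error. It also relies on mixing, and it assumes that strong interactions are detected. Pfeffer (2006) studied a related notion, approximate separability.

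Rebeschini and van Handel (2014; 2015a) proved bounds on local marginals that are uniform in time and dimension; see also (Rimella & Whiteley 2022). They need transition and sensor densities bounded above and below, and interactions that change the transition density by a factor close to one. An interaction that causes an otherwise impossible transition violates this condition, however rare it is.

The difficulty is that evidence can make a rare event certain. If the sensors certify that every possible interaction occurred, we face an arbitrary Bayesian network, where even approximate inference is NP-hard (Dagum & Luby 1993). We must therefore use the fact that the evidence comes from the system itself. Even then, conditioning can create long memory in a system that has none (Rebeschini & van Handel 2015b).

We show that the whole can be monitored whenever the parts forget and their interactions are sufficiently rare. We determine the tolerable interaction rate up to a constant factor (Theorems 6 and 13). We also give an algorithm that reads only a bounded window around the query (Theorems 9 and 10), and show that it covers weak interaction as well (Corollary 11).

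The proofs compare independent explanations of the same evidence and exchange pieces between them. Such exchanges come from disagreement percolation and replica Monte Carlo (van den Berg 1993; Houdayer 2001), and equilibrium disagreements have recently been used for sampling (Galanis & Štefankovič 2026). Our counting of half-occupied clusters comes from coding theory (Decreusefond & Zémor 1997; Dennis *et al.* 2002; Kovalev & Pryadko 2013), where efficient minimum-weight decoding of all sparse codes at low noise is now known (arXiv:2612.37329). Sampling incrementally from a weak Poincaré inequality follows (El Alaoui *et al.* 2023; Huang *et al.* 2024). Monitoring by MCMC over trajectories was proposed by Marthi *et al.* (2002).

Two further ideas are needed for dynamic systems. First, a part ties its past to its future at almost every step, and we show that forgetting lets us cut these ties. Second, a bounded window begins in a state whose distribution is unknown, so we must compare the truth with explanations drawn from an incorrect model.

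## Sparse interaction and forgetting

**Definition 1** A *sparsely interacting system* has $n$ subprocesses, each with $q\ge2$ states, and a list of *gates*. A gate is a set of at most $k$ subprocesses ($k\ge 2$), and each subprocess belongs to at most $\Delta$ gates. At every step, each gate independently *opens* with probability at most $p$. Given the gates and the previous states, the new states $X_v^s$ are independent:

- If no gate containing $v$ is open, $v$ follows its *quiet table*, which depends only on $X_v^{s-1}$.
- Otherwise $v$ follows an arbitrary table, which depends on which of its gates are open and on the previous states of their members.

Each subprocess then emits a *reading* $Y_v^s$ from an arbitrary table $O_v(\cdot\mid X_v^s)$.

The gates are not observed. The probabilities and tables are known, may vary with time, and may contain zeros. Table lookups, arithmetic and random draws have unit cost.

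Write $\|\cdot\|$ for total variation distance. An algorithm *samples $X_U^t$ with error $\epsilon$* if the law $\hat\mu$ of its output, given the readings, satisfies

$$E\,\big\|\hat\mu-P[X_U^t\mid Y^{1},\dots,Y^t]\big\|\le\epsilon .$$

The expectation is over readings generated by the system.

**Definition 2** Run subprocess $v$ with its quiet table alone, starting from a uniformly random state at time $s$. Let

$$\iota(\tau)=\sup_{v,s}\ I[X_v^s;X_v^{s+\tau}\mid Y_v^{s+1},\dots,Y_v^{s+\tau}].$$

Set $\delta=(200kq)^{-3}$ and $\theta=\delta^5/(144q^3)$. The system *forgets in $\tau$ steps* if $\iota(\tau)\le\theta$.

This condition concerns one isolated part at a time, and it does not require mixing. A fully observed part forgets in one step. A vehicle's fixed type, seen repeatedly through an informative noisy sensor, never mixes, but it satisfies the definition because the readings eventually reveal it. Throughout, we assume that the system forgets in $\tau$ steps.

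## Separating explanations

Cut time into *epochs* of $\tau$ steps; the final epoch may be shorter. A *cell* $(v,j)$ is subprocess $v$ during epoch $j$. For later use, we allow $v$ to leave the system after its own last epoch $J_v$, taking its gates with it. The *evidence* consists of the values of some fixed set of readings.

**Definition 3** The *skeleton* $\sigma$ of a run lists each state $x_v^j$ at the end of an epoch, for $0\le j\le J_v$, and indicators $\omega_e^j$ of whether gate $e$ opened at least once in epoch $j$.

The gates with $\omega_e^j=1$ split the cells of epoch $j$ into connected *groups*. A cell in no such gate is *quiet* and forms a group by itself. Groups evolve independently within an epoch. Hence, if the initial states are independent,

$$P[\sigma,\text{evidence}]=\prod_vP[x_v^0]\ \prod_{e,j}P[\omega_e^j]\prod_{\text{groups }A}W_A. \tag{1}$$

Here $W_A$ is the probability of the end states and the evidence of $A$, given its start states and gate indicators. For a quiet cell with start state $x$ and end state $z$, write this factor as $W(x,z)$. Define the distributions $\pi_x(z)\propto W(x,z)$ and $\bar\pi(z)\propto\sum_xW(x,z)$.

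We call the pairs $(v,j)$ that index the states *nodes*. The last two nodes of each subprocess are merged into one *final node*, which carries both states. Nodes are joined by two kinds of *bonds*:

- The *gate bond* $(e,j)$ joins the nodes $e\times\{j-1,j\}$. It is *open* if $\omega_e^j=1$.
- For $j<J_v$, the *time bond* of cell $(v,j)$ joins $(v,j-1)$ and $(v,j)$. It is *observed* if all readings of the cell are in the evidence.

A bond has at most $2k$ nodes. A node lies in at most two time bonds and $2\Delta$ gate bonds.

**Definition 4** *Replicas* are two or three skeletons drawn independently from posteriors given the same evidence. The posteriors may use different product initial laws. A gate bond is *active* if it is open in some replica. A time bond is inactive if its cell is not quiet in some replica. Otherwise, let $(x_i,z_i)$ be its states in replica $i$, and make it inactive, independently, with probability

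$$\min_{\varrho}\ \prod_iW(x_i,z_{\varrho(i)})\Big/\prod_iW(x_i,z_i), \tag{2}$$

where $\varrho$ ranges over permutations of the replicas. *Clusters* are the connected components of nodes under active bonds.

The true skeleton can serve as one replica. To *permute the replicas on a cluster* is to permute their states and gate indicators inside it.

**Lemma 1** *Permuting replicas on a cluster preserves the joint probability of the replicas and the active set, provided that the replicas being moved have the same initial law on that cluster.*

**Proof** Multiply the expressions (1) by the probability of the active set. The permutation does not change which cells are quiet in all replicas. If a cell is not quiet in some replica, then in every replica its group lies in a single cluster. The same holds for last cells. The factors of these groups, and the gate and initial factors, are merely permuted among the replicas.

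Each remaining cell has a time bond. If that bond is inactive, the cell contributes the numerator of (2), which is unchanged by permuting the $x_i$ and the $z_i$ separately. If it is active, the cell contributes the denominator minus the numerator. This is unchanged by permuting both ends together, and both ends lie in the same cluster. ∎

We now show that clusters are small. Call a gate bond *bad* in a skeleton if it is open. Call a time bond *bad* if its cell is quiet and

$$\|\pi_x-\bar\pi\|>\frac{\delta^2}{12q}\qquad\text{or}\qquad\pi_x(z)<\frac{\delta}{2q}.$$

Put $a_b=p\tau$ for gate bonds and $a_b=\delta$ for time bonds, and write $a(F)=\prod_{b\in F}a_b$.

**Lemma 2** *(a) Let $F$ be a set of gate bonds and observed time bonds. For any initial law, all of $F$ is bad in the true skeleton with probability at most $a(F)$.*

*(b) Given the replicas, a time bond that is bad in none of them is active with probability at most $\delta$.*

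**Proof** (a) Gate bonds are independently open with probability at most $p\tau$. Condition on all gates and go through the epochs in order. Given the past, the quiet cells of an epoch are independent isolated runs. For each start state $x$, Definition 2 gives $E\,D[\pi_x\,\|\,\bar\pi]\le q\theta$. By the inequalities of Pinsker and Markov, the first way of being bad has probability at most $\delta/2$. So does the second, because $z$ has conditional law $\pi_x$.

(b) The row sums of $W$ cancel in (2), which leaves at most three ratios $\pi_{x_i}(z_l)/\pi_{x_l}(z_l)$. In each, the two terms differ by at most $\delta^2/(6q)$ and the denominator is at least $\delta/(2q)$. Each ratio is therefore at least $1-\delta/3$. ∎

**Lemma 3** *Suppose bonds have weights $u_b\ge0$ whose sum at each node is at most $1/(11k)$. Then, summing over connected sets $F$ of bonds at a given node, including the empty set,*

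$$\sum_F2^{|F|}\prod_{b\in F}u_b\le e^{1/(2k)}<2.$$

**Proof** We use induction on an upper bound for $|F|$. Remove from $F$ the bonds that contain the given node $o$. Each remaining piece is attached to a node of a removed bond. The sum is therefore at most

$$\prod_{b\ni o}\Big(1+2u_b\,(e^{1/(2k)})^{2k}\Big)\le e^{2e/(11k)}\le e^{1/(2k)}.\qquad ∎$$

Taking equal weights shows that a node lies in at most $e^{O(m)}$ connected sets of at most $m$ bonds.

**Lemma 4** *Let $p\tau\le(100k\Delta)^{-2}$. Take the true skeleton and a second replica from the same posterior. If all time bonds within $m$ bonds of a node are observed, then its cluster has at least $m$ active bonds with probability at most $2^{1-m}$.*

**Proof** Such a cluster contains a connected set $F$ of exactly $m$ active bonds at the node. Partition $F$ into a set $F_1$ that is bad in the first replica, a set $F_2$ that is bad in the second, and a set $F_0$ of time bonds bad in neither.

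Jointly with the evidence, each replica has the law of the truth. By Lemma 2 and Cauchy–Schwarz, a given partition has probability at most $\sqrt{a(F_1)a(F_2)}\,\delta^{|F_0|}$. Summing over partitions, $F$ is active with probability at most $\prod_{b\in F}u_b$, where $u_b=2\sqrt{p\tau}$ for gate bonds and $u_b=3\sqrt\delta$ for time bonds. At each node these weights sum to at most $0.08/k$, so Lemma 3 applies. ∎

The square root reflects a real effect. A chain of apparent swerves can be explained by pairing the vehicles in either of two ways, and only half of the links need to have occurred.

## Sampling the belief state

The algorithm uses a *working model*, consisting of the true tables and some product initial law. It goes through the epochs in order. On entering an epoch, it extends its skeleton by simulating that epoch. It then absorbs the readings of the epoch one at a time.

At each such *stage*, the skeleton ends with the current epoch. Let $\mu$ be the working posterior so far, and $\mu^+$ the posterior after the next reading $y$, emitted by $v$. Define

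$$g(\sigma)=\frac{P[y\mid\sigma,\text{earlier readings}]}{\max_xO_v(y\mid x)},\qquad\alpha=E_\mu g.$$

Then $0\le g\le1$ and $\mu^+=g\mu/\alpha$. If $y$ is drawn from the working model's own prediction, then

$$P[\alpha<a]\le a\sum_y\max_xO_v(y\mid x)\le qa. \tag{3}$$

Let $N$ be the number of state variables $X_v^s$ in the run.

**Lemma 5** *Suppose that at every stage, under the true law of the readings:*

*(i) there are replicas, two of them drawn from $\mu$, for which each node's cluster has at least $m$ active bonds with probability at most $2^{1-m}$, for all $m$;*

*(ii) $P[\alpha<a]\le C_0a^\kappa$ for all $a>0$, where $C_0,\kappa>0$ are constants.*

*Then the final working posterior can be sampled with expected total variation error $\epsilon$, in time polynomial in $N/\epsilon$.*

**Proof** Fix a stage, its evidence, and an integer $m$. A *block* is a single node, or the node set of a connected set of fewer than $m$ bonds. There are $M\le Ne^{O(m)}$ blocks. A block $C$ is *sealed* in $\sigma$ if every open gate bond that meets $C$ lies inside $C$.

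The update $\Pi_C$ does nothing if $C$ is not sealed. Otherwise it redraws from $\mu$ the states and gate indicators inside $C$, given all other variables. Being sealed depends only on those other variables, so $\Pi_C$ is an orthogonal projection in $L^2(\mu)$.

The update involves only groups inside $C$ and quiet cells with an end in $C$. Their factors can be computed by a forward recursion that tracks the group's states and which gates have opened. An update therefore costs $\tau e^{O(m)}$. Let $K=M^{-1}\sum_C\Pi_C$.

*Step 1: $K$ decorrelates bounded functions.* Let $\sigma,\sigma'$ be the two replicas from $\mu$. Let $\eta$ be the probability, given the evidence, that some cluster has at least $m$ active bonds. By (i), $E\eta\le N2^{1-m}$.

Let $f$ take values in $[0,1]$. By Lemma 1, we may exchange $\sigma$ and $\sigma'$ on a uniformly random set of clusters. This makes $f(\sigma)$ a function $\phi$ on a hypercube, with one coordinate per cluster, and makes $f(\sigma')$ its value at the antipode. By Fourier expansion, the mean squared antipodal difference is $4\sum_{|T|\text{ odd}}\hat\phi(T)^2$. This is at most $4\sum_T|T|\hat\phi(T)^2$, the sum of the mean squared differences along coordinates. Writing $\sigma^C$ for $\sigma$ after exchanging cluster $C$, we get

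$$2\,\mathrm{Var}_\mu f\le\eta+\sum_{\text{blocks }C}E\big[(f(\sigma)-f(\sigma^C))^2;\ C\text{ is a cluster}\big].$$

A cluster is sealed, so $\Pi_Cf(\sigma)=\Pi_Cf(\sigma^C)$. By Lemma 1 again, each term is at most $4E_\mu(f-\Pi_Cf)^2$. Thus

$$\mathrm{Var}_\mu f\le\eta/2+2M\langle f,(I-K)f\rangle.$$

Apply this to $K^hf$. The spectrum of $K$ lies in $[0,1]$, where $\lambda^{2h}(1-\lambda)\le1/(2h)$. We obtain

$$\mathrm{Var}_\mu(K^hf)\le\rho^2,\qquad\rho^2:=\eta+M/h. \tag{4}$$

*Step 2: absorbing one reading.* Start with $Z_0\sim\mu$ and obtain $Z_{i+1}$ from $Z_i$ by $h$ steps of $K$. For $i=1,\dots,R$, accept $Z_i$ with probability $g(Z_i)$, and keep the first accepted skeleton.

Let $w_i$ be the probability that the first $i$ trials all fail. Each $Z_i$ has law $\mu$. So, for any set $A$, inequality (4) applied to $g1_A$ gives

$$\big|P[\text{first acceptance is at }i+1,\ Z_{i+1}\in A]-w_i\,\alpha\,\mu^+(A)\big|\le\rho.$$

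Taking $A$ to be everything gives $|w_i-w_{i+1}-\alpha w_i|\le\rho$, and hence $w_R\le(1-\alpha)^R+R\rho$. It also shows that the probability in the display is at least $(w_i-w_{i+1})\mu^+(A)-2\rho$. Summing over $i$, the output is within $(1-\alpha)^R+3R\rho$ of $\mu^+$.

Evaluating $g$ requires only the group of the cell being read. We give up if that group has more than $km$ members, which has probability at most $R\eta$ over all trials. The error of the stage is thus at most $(1-\alpha)^R+4R\rho$.

*Step 3: parameters.* For fixed readings each stage is a Markov kernel, so the errors of the at most $N$ stages add. Choose $a$ with $C_0a^\kappa=\epsilon/(3N)$, and set $R=\lceil a^{-1}\ln(3N/\epsilon)\rceil$. Then choose $m=O(\log(N/\epsilon))$, and finally $h$, so that

$$4R\sqrt{N2^{1-m}+M/h}\le\epsilon/(3N).$$

The expected total error is at most $\epsilon$, and $R$, $M$ and $h$ are polynomial in $N/\epsilon$. ∎

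**Theorem 6** *Suppose the system forgets in $\tau$ steps, its initial states are independent with known laws, and*

$$p\le\frac1{10^4k^2\,\tau\Delta^2}.$$

*Then the entire state $X^t$ can be sampled with error $\epsilon$ in time $(nt/\epsilon)^{C}$, where $C$ depends only on $q$, $k$ and $\Delta$.*

**Proof** Use the true model as the working model. At every stage all time bonds are observed, because last cells have none. Lemma 4 gives (i), and (3) gives (ii). ∎

The accuracy is not limited by $p$. At a fixed interaction rate, many swerves occur on a large road network at every step. We nevertheless approximate the joint distribution of all the vehicles as closely as we wish.

If the openings are observed, we can condition on them throughout. The replicas then share their gates, so a gate bond has weight $p\tau$ in Lemma 4. The same proof works for $p\le1/(50k\tau\Delta)$.

## Bounded windows

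The cost in Theorem 6 grows with $t$. We now restrict the computation to a neighborhood of the query. Two subprocesses are at distance one if they share a gate. Suppose that $t$ is the end of epoch $J\ge r\ge3$. Call a reading *near* if it comes from the last $r$ epochs of a subprocess within distance $r$ of $U$.

**Lemma 7** *Under the hypotheses of Theorem 6, let $\mathcal Y$ be a set of readings that contains the near ones, and let $Z$ be the rest. Then*

$$E\,\big\|P[X_U^t\mid\mathcal Y,Z]-P[X_U^t\mid\mathcal Y]\big\|\le|U|\,2^{3-r}.$$

**Proof** Take the true skeleton and a second replica, given $\mathcal Y$ alone. By Lemma 4, except with probability $|U|2^{3-r}$, the clusters of the final nodes of $U$ each have fewer than $r-2$ active bonds. They then contain no node of a group that emits a reading in $Z$.

Exchanging the replicas on these clusters preserves their joint law, and preserves the conditional law of $Z$ given the first replica. It replaces $X_U^t$ by the second replica's value $X_U'$. So the laws of $(\mathcal Y,Z,X_U^t)$ and $(\mathcal Y,Z,X_U')$ are within $|U|2^{3-r}$. Their distance is the left side of the claim. ∎

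We still do not know the distribution of the state at the start of the window. Replacing it by the uniform law can change probabilities by a factor exponential in the width of the window. The next lemma shows that we pay this factor only one cluster at a time.

**Lemma 8** *Let $p\tau\le(150kq^k\Delta)^{-3}$, and let all time bonds be observed. Let the true system start from any fixed state, and the working model from the uniform law. Take as replicas the true skeleton $\sigma_1$ and two draws $\sigma_2,\sigma_3$ from the working posterior. Then (i) and (ii) of Lemma 5 hold.*

**Proof** Fix a node. Let $\mathcal E_F$ be the event that the active bonds of its cluster are exactly $F$, and let $S$ be the set of initial nodes in that cluster. Let $P^S$ describe the same experiment, except that the true initial states on $S$ are uniform. Then $P\le q^{|S|}P^S$. Under $P^S$ and on $\mathcal E_F$, Lemma 1 allows every permutation of the three replicas on the cluster.

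For (i), partition $F$ into sets $F_i$ that are bad in replica $i$, for $i=1,2,3$, and a set $F_0$ of time bonds bad in none. By Lemma 2, the $P^S$-probability of $\mathcal E_F$ together with this partition is at most $a(F_1)\delta^{|F_0|}$. By permuting the replicas, we get the same bound with $F_2$ or $F_3$ in place of $F_1$. The geometric mean of the three bounds is

$$\big(a(F_1)a(F_2)a(F_3)\big)^{1/3}\delta^{|F_0|}.$$

A gate bond contains at most $k$ initial nodes, and a time bond at most one. Summing over partitions, for nonempty $F$ we have $P[\mathcal E_F]\le\prod_{b\in F}u_b$. Here $u_b=3q^k(p\tau)^{1/3}$ for gate bonds and $u_b=4q\delta^{1/3}$ for time bonds. These weights sum to at most $0.08/k$ at each node, and Lemma 3 gives (i).

For (ii), take the final node of the subprocess about to be read. Let $G(\sigma)$ be the probability, given $\sigma$ and the evidence, that the next reading has $\alpha<a$. It depends on $\sigma$ only within that node's cluster. Exchanging $\sigma_1$ and $\sigma_2$ there, and using (3),

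$$E[G(\sigma_1);\mathcal E_F]\le q^{|S|}E^S[G(\sigma_2);\mathcal E_F]\le q^{|S|+1}a.$$

Sum over the sets $F$ with fewer than $m$ bonds. This gives $P[\alpha<a]\le e^{O(m)}a+2^{1-m}$ for every $m\ge1$. Taking $m$ to be a small multiple of $\log(1/a)$ proves (ii). ∎

**Theorem 9** *Suppose the system forgets in $\tau$ steps and $p\le(150kq^k)^{-3}/(\tau\Delta^3)$. There is a window length $w=O(\tau\log(2|U|/\epsilon))$ such that, for every $t\ge w$, we can sample $X_U^t$ with error $\epsilon$ from the last $w$ steps of readings, in time $(2|U|/\epsilon)^{C}$. The exponent depends only on $q,k,\Delta,\tau$. The initial distribution may be arbitrary and unknown.*

**Proof** Take $r=\lceil\log_2(24|U|/\epsilon)\rceil$ and $w=r\tau$, and number the epochs of the window $1,\dots,r$. The true belief state is an average of beliefs that also condition on $X^{t-w}$. By convexity, it suffices to treat a system started at time $t-w$ from an arbitrary fixed state.

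Retain the readings of cell $(v,j)$ if $\mathrm{dist}(v,U)\le r+(r-j)\tau$. By Lemma 7, discarding the others costs at most $\epsilon/3$.

Keep $v$ in the system during epoch $j$ only if $\mathrm{dist}(v,U)\le r+(r-j+1)\tau$. Influence travels distance at most one per step, so this does not change the joint law of $X_U^t$ and the retained readings. The reduced system has size $|U|(k\Delta)^{O(r\tau)}$, and all its time bonds are observed.

Now take the replicas of Lemma 8. Except with probability $|U|2^{3-r}\le\epsilon/3$, the clusters of the final nodes of $U$ have fewer than $r-2$ active bonds, and so contain no initial node. We may then exchange $\sigma_1$ and $\sigma_2$ on them. Hence the true and working posteriors of $X_U^t$ are within $\epsilon/3$ in expectation. Finally, Lemmas 5 and 8 let us sample the working posterior with error $\epsilon/3$. ∎

Forgetting is necessary for this conclusion, even when $p=0$. If one function of a window of readings approximates the belief from every starting state, then the starting state carries little further information about the end state. Theorem 9 says that this evident requirement on the parts is also sufficient for the whole.

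## Mixing and weak interaction

A table has *mixing rate* at least $\gamma$ if any two of its rows are within $1-\gamma$ in total variation. Boyen and Koller (1998) showed that such a table contracts relative entropy by the factor $1-\gamma$, and that conditioning on a reading does not increase it in expectation. If every quiet table has mixing rate at least $\gamma$, it follows that $\iota(\tau)\le(1-\gamma)^\tau\ln q$ for all sensors. Such a system forgets in

$$\tau_\gamma=\lceil\gamma^{-1}\ln(\theta^{-1}\ln q)\rceil=O(\gamma^{-1}\log(kq))$$

steps.

**Theorem 10** *If every quiet table has mixing rate at least $\gamma$ and $p\le(100k\Delta)^{-2}/\tau_\gamma$, then the conclusion of Theorem 9 holds. The constants may depend on $q,k,\Delta,\gamma$.*

**Proof** Start the window $r+r'$ epochs before $t$, and condition on the state there. By Lemma 7 we may keep only the near readings.

Couple this run with one started from a state of our choice, using the same gates and maximal couplings of the transitions. The largest probability that a subprocess disagrees shrinks at each step by the factor $1-\gamma+k\Delta p\le1-\gamma/2$. So the joint laws of $X_U^t$ and the near readings differ by at most

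$$|U|(k\Delta)^r\,r\tau_\gamma\,(1-\gamma/2)^{r'\tau_\gamma}.$$

This is at most $\epsilon/6$ for suitable $r,r'=O(\log(2|U|/\epsilon))$, and it changes the error of any sampler by at most twice that amount.

In the second run, delete the subprocesses too far away to influence the near readings, and treat all other sensors as silent. The remaining system has polynomial size and still forgets in $\tau_\gamma$ steps. Apply Theorem 6 to it. ∎

Weak interaction, as Boyen and Koller define it, is sparse interaction with hidden gates.

**Corollary 11** *Consider a dynamic Bayesian network with one sensor per variable and no edges between state variables in the same time slice. Suppose each variable has at most $D\ge1$ other parents and $D$ other children. Suppose its table has mixing rate at least $\gamma$ in its own previous value, and changes by at most $\varepsilon$ in total variation when the other parents change. There is a universal $c>0$ such that the conclusion of Theorem 9 holds whenever $\varepsilon\le c\gamma/(qD^4\log(qD))$.*

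**Proof** Take the entrywise minimum of the table over the values of the other parents. Each row retains mass at least $1-q\varepsilon$. So the table equals $(1-p)P^0+pP^1$, where $p=q\varepsilon$ and $P^0$ ignores the other parents. The mixing rate of $P^0$ is at least $\gamma-2p$. Give each variable a gate, containing it and its parents, that switches it from $P^0$ to $P^1$. Theorem 10 applies with $k=\Delta=D+1$. ∎

## Frequent interaction

We now show that the rate in Theorem 6 cannot be improved by more than a constant. We use *learning parity with noise* (LPN), in the noise regime of Alekhnovich (2003). The assumption is as follows. Let $\mathbf A\in\mathbb F_2^{2d\times d}$ and $\mathbf s\in\mathbb F_2^d$ be uniform, and let $\mathbf e$ have independent bits of rate $d^{-1/2}$. Then no polynomial-time algorithm recovers $\mathbf s$ from $(\mathbf A,\mathbf{As}+\mathbf e)$ with probability $1-o(1)$.

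By a union bound, with probability $1-o(1)$ the matrix has no zero row and every $\mathbf{Az}$ with $\mathbf z\ne0$ has weight above $d/5$. Fix such a matrix. Build a circuit for $\mathbf z\mapsto\mathbf{Az}$ with $d$ sources, $2d$ sinks, and $O(d^2)$ other elements. Each of these is an XOR with two inputs or a COPY with two outputs.

Fix $\Delta\ge4$, $\tau\ge1$ and $p=4/(\tau\Delta^2)$, and put $S=2d^2$. We turn the circuit into a system.

- Each element, including each source and sink, becomes $S$ subprocesses called *sites*. A site has one half-edge, or *port*, for each wire at that element.
- Each wire gets $S^2$ subprocesses called *relays*, with $\Delta$ half-edges each.
- The $H=\Delta S^2+2S$ half-edges of a wire, including the ports at both its ends, are paired by a uniformly random matching. Each pair is a gate that opens with probability $p$.

The *bit* of a gate is the parity of its number of openings in steps $1,\dots,\tau$. Both its half-edges carry this bit. At step $\tau$ the subprocesses report as follows, with sums taken mod 2.

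- A relay or XOR site reports the sum of its bits.
- A COPY site reports the sum of its input bit with each output bit.
- A source site reports nothing.
- A sink site reports its bit plus a private *noise bit* of rate $\zeta=1/(100S)$.

Each subprocess stores only the sums it will report and its noise bit, so $q=4$ and $k=2$. It starts afresh at steps $1,\tau+1,2\tau+1,\dots$, and its sensor is silent between reports. Hence $\iota(\tau)=0$.

The bits are independent, with a common rate $\tilde p\le1/2$. Writing $\lambda^2=\tilde p(1-\tilde p)$, we have

$$\lambda^2=\frac{1-(1-2p)^{2\tau}}4\ge\frac4{\Delta^2+16}>\frac1{(\Delta-1)^2}. \tag{5}$$

Call this distribution of matchings, bits and noise bits the *natural law*. We compare it with a *planted law*, in the manner of quiet planting (Achlioptas & Coja-Oghlan 2008).

To plant, choose one site uniformly at each element. In each wire, join the two chosen ports by a path of $L=2\lceil\ln^2d\rceil$ gates. The path passes through $L-1$ distinct random relays, with a random ordered pair of distinct half-edges at each. Give its gates one of the two alternating bit patterns, chosen uniformly. Complete the matching uniformly, and draw all other bits as before. Finally, add an independent bit of rate $d^{-1/2}$ to the noise bit of each chosen sink site.

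**Lemma 12** *An event of natural probability $o(1)$ has planted probability $o(1)$.*

**Proof** By Cauchy–Schwarz, it suffices to bound the second moment of the likelihood ratio by a constant. This moment is an average over two independent plantings.

Consider one wire, with the ports of both plantings fixed. A given set of $j\le2L$ disjoint pairs lies in a uniform matching with probability between $H^{-j}$ and $(H-4L)^{-j}$. Split the gates shared by the two paths into maximal runs. The alternating bits on a run of length $j$ have natural probability at least $\lambda^j/K_0$, where $K_0=\sqrt{(1-\tilde p)/\tilde p}$. So the two paths contribute at most

$$\big(1+O(L^2/S^2)\big)\prod_{\text{runs}}K_0(H/\lambda)^{j},$$

where $j$ is the length of the run.

Fix the first path and average over the second. Each run is a subpath of the first path, and different runs use different relays. Put $H'=(S^2-L)\Delta$. Prescribing a relay of the second path and one of its half-edges costs a probability factor of at most $1/H'$. Prescribing its other half-edge costs a further $1/(\Delta-1)$. Let

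$$\vartheta=\frac{H}{H'\lambda(\Delta-1)}.$$

By (5), $\vartheta$ is bounded below one for large $d$. Multiplying each run's contribution by its probability gives three cases.

- An interior run, at a given position of the second path, has at most $2L$ placements on the first. It involves $j+1$ relays, of which $j-1$ are fully prescribed. Its total weight is $O(\vartheta^jL/S^2)$.
- A run containing exactly one end requires the two ports at that end to coincide. It involves $j$ relays and has weight $O(\vartheta^j)$.
- A run equal to the whole path requires both pairs of ports to coincide. It has weight $O(S^2\vartheta^L)=o(1)$.

Sum over lengths and positions. The wire contributes at most $(1+O(L^2/S^2))K_1^{c}$, where $K_1$ is a constant and $c\in\{0,1,2\}$ counts the ends at which the ports coincide.

The extra noise at a sink contributes 1 if the chosen sites differ, and at most $1+1/(d\zeta)$ if they coincide. Sites coincide with probability $1/S$, independently across elements, and each element has at most three wires. The second moment is therefore at most

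$$\exp\!\Big(O\big(d^2L^2/S^2\big)+O\big(d^2/S\big)+2d\cdot\frac{K_1^3}{Sd\zeta}\Big)=O(1).\qquad ∎$$

**Theorem 13** *Fix $\Delta\ge4$ and $\tau\ge1$. Consider systems with $q=4$, $k=2$, $\iota(\tau)=0$, a known initial state, and $p=4/(\tau\Delta^2)$. Under the LPN assumption, no algorithm samples the state of a single specified subprocess at time $\tau$ with error $\epsilon$, in time polynomial in $n/\epsilon$, for all such systems.*

**Proof** Suppose that such an algorithm exists. For each source, add up the bits on its ports, and call the resulting vector $\mathbf z$. We first recover $\mathbf z$ under the natural law.

Every gate has two half-edges. So the total bit on the ports at one end of a wire differs from the total at the other end by the sum of the relay reports. Summing reports over the sites of each element and following the circuit, we compute $\mathbf{Az}+\boldsymbol\xi$. Here $\xi_j$ is the parity of the noise bits at sink $j$.

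At most $d/25$ noise bits equal one, except with probability $e^{-\Omega(d)}$. By Markov's inequality, with probability $1-o(1)$ this bound holds and its failure has posterior probability at most $1/(dS)$. By the distance of the code, all configurations that obey the bound and fit the evidence have the same $\boldsymbol\xi$. Let $n_j$ be the posterior mean number of noise bits equal to one at sink $j$. Then $n_j\ge3/4$ whenever $\xi_j=1$, and $\sum_jn_j\le d/25+2$.

By repeated calls to the algorithm with $\epsilon=(dS)^{-2}$, we estimate every $n_j$ to within $1/4$, with probability $1-o(1)$. Erase the coordinates whose estimate is at least $1/2$. These include all those with $\xi_j=1$, and number at most $4d/25+8\le d/5$. Gaussian elimination on the other coordinates finds $\mathbf z$. By Lemma 12, this procedure also succeeds with probability $1-o(1)$ under the planted law.

Now take an LPN instance $\mathbf b=\mathbf{As}+\mathbf e$. Generate a planted system without the extra noise, and record its vector $\mathbf z$. Add $b_j$ to the report of the chosen site of sink $j$.

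These are exactly the reports of a modified configuration. To obtain it, run the circuit on $\mathbf s$, complement the planted path in every wire that carries a one, and add $e_j$ to the noise bit at the chosen site of sink $j$. Each relay on a complemented path has two bits flipped, so its report is unchanged. The XOR and COPY reports are also unchanged, and sink $j$ changes by $(\mathbf{As})_j+e_j$.

Complementing a path exchanges its two alternating patterns. The modified configuration therefore has the planted law, and its source vector is $\mathbf z+\mathbf s$. Our procedure finds this vector, and so reveals $\mathbf s$. ∎

## Discussion and conclusions

Simon's thesis has a precise computational form. If every part forgets its past once its own readings are taken into account, then rare interactions leave the whole system tractable, however strong they are and whether or not they are noticed. For fixed state and gate sizes, and assuming LPN, the tolerable probability per step is of order $1/(\tau\Delta^2)$. Detecting the interactions raises it to at least order $1/(\tau\Delta)$. A sensor that identifies who interacted with whom can therefore make a hard monitoring problem easy.

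The results have limits. The exponents and constants are large, so they establish tractability rather than a practical algorithm. Gates must open independently of the state, although what an open gate does may depend on the state arbitrarily. Without mixing, the bounded-window result loses one factor of $\Delta$, and we do not know whether this is necessary. Finally, the lower bound is tight in the forgetting time, but its parts mix in one step only when $\tau=1$. The best dependence on a small mixing rate $\gamma$ remains open.

## References

Achlioptas, D., and Coja-Oghlan, A. 2008. Algorithmic barriers from phase transitions. In *Proc. FOCS*.

Alekhnovich, M. 2003. More on average case vs approximation complexity. In *Proc. FOCS*.

arXiv:2612.37329. 2026. Minimum-weight decoding of general qLDPC codes with linear expected sequential time and logarithmic expected parallel time.

Boyen, X., and Koller, D. 1998. Tractable inference for complex stochastic processes. In *Proc. UAI*.

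Boyen, X., and Koller, D. 1999. Exploiting the architecture of dynamic systems. In *Proc. AAAI*.

Dagum, P., and Luby, M. 1993. Approximating probabilistic inference in Bayesian belief networks is NP-hard. *Artificial Intelligence* 60.

Decreusefond, L., and Zémor, G. 1997. On the error-correcting capabilities of cycle codes of graphs. *Combin. Probab. Comput.* 6.

Dennis, E.; Kitaev, A.; Landahl, A.; and Preskill, J. 2002. Topological quantum memory. *J. Math. Phys.* 43.

El Alaoui, A.; Eldan, R.; Gheissari, R.; and Piana, A. 2023. Fast relaxation of the random field Ising dynamics. arXiv:2311.06171.

Galanis, A., and Štefankovič, D. 2026. Low-temperature sampling via equilibrium disagreements. arXiv:2611.08416.

Houdayer, J. 2001. A cluster Monte Carlo algorithm for 2-dimensional spin glasses. *Eur. Phys. J. B* 22.

Huang, B.; Mohanty, S.; Rajaraman, A.; and Wu, D. 2024. Weak Poincaré inequalities, simulated annealing, and sampling from spherical spin glasses. arXiv preprint.

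Kovalev, A., and Pryadko, L. 2013. Fault tolerance of quantum low-density parity check codes with sublinear distance scaling. *Phys. Rev. A* 87.

Marthi, B.; Pasula, H.; Russell, S.; and Peres, Y. 2002. Decayed MCMC filtering. In *Proc. UAI*.

Pfeffer, A. 2006. Approximate separability for weak interaction in dynamic systems. In *Proc. UAI*.

Rebeschini, P., and van Handel, R. 2014. Comparison theorems for Gibbs measures. *J. Stat. Phys.* 157.

Rebeschini, P., and van Handel, R. 2015a. Can local particle filters beat the curse of dimensionality? *Ann. Appl. Probab.* 25(5).

Rebeschini, P., and van Handel, R. 2015b. Phase transitions in nonlinear filtering. *Electron. J. Probab.* 20.

Rimella, L., and Whiteley, N. 2022. Exploiting locality in high-dimensional factorial hidden Markov models. *J. Mach. Learn. Res.* 23.

Simon, H. 1962. The architecture of complexity. *Proc. Am. Phil. Soc.* 106.

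van den Berg, J. 1993. A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet. *Comm. Math. Phys.* 152.
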